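# A Short Proof of Finite Convergence for the Simplex-active-set Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar and Sun gave a pivoting algorithm for minimizing a separable convex piecewise quadratic function, with finitely many pieces, subject to linear equations. We give a short, self-contained proof that it terminates in exact arithmetic, once two slips in its statement are corrected. No nondegeneracy, boundedness or strict convexity is assumed. The original argument refers the exclusion of cycling to the theory of the piecewise linear simplex method. Here it follows from one inequality, without a division into cases by sign.

**Key words:** Active Set Methods, Degeneracy, Finite Termination, Least-index Rules, Monotropic Programming, Piecewise Quadratic Programming.

**Abbreviated title:** Finite convergence in piecewise quadratic programming

## 1. Introduction

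The main result of Rockafellar and Sun [7] is that their simplex-active-set algorithm solves a monotropic piecewise quadratic program exactly in finitely many steps. Their proof follows the tableau through two nested block partitions, derives an optimality test from the Kuhn–Tucker theorem, and treats nondegenerate and degenerate tableaux separately. The hardest point is that degenerate pivots cannot cycle. For this they pass to an auxiliary piecewise linear program and cite Fourer [4]. That combination is the only earlier proof for this algorithm known to us. The proof below uses only linear algebra and one-sided derivatives of convex functions of one variable.

Two of our ideas are borrowed. Counting the faces on which the objective has been minimized is the standard argument for active set methods [3], and it is used in [7]. Examining the largest index in a cycle and applying orthogonality is due to Bland [2]; see also [5]. Short proofs of this kind for systems with nonnegative variables were given by Avis and Kaluzny [1] and Grothmann [6]. Those results do not apply as they stand, because here each variable has an interval of slopes and the leaving rule may skip eligible indices. We know [4] only through its abstract and its use in [7], and we do not claim that the absence of cycling is a new fact. Our contribution is the direct argument of Section 4, together with a single ranking of the indices that replaces the block partitions.

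The problem is

$$
\text{(PQP)}\qquad \text{minimize } F(x)=\sum_{j=1}^n f_j(x_j)\quad\text{subject to } Ax=b .
$$

Each $f_j$ is convex, is finite and continuous on a nonempty closed interval, and equals $+\infty$ elsewhere. Finitely many *breakpoints*, including the finite ends of the interval, divide it into pieces on which $f_j$ is a polynomial of degree at most two. As in [7], a function that is affine on all of $R$ is given the breakpoint $0$. A point $x$ is *feasible* if $Ax=b$ and $F(x)<\infty$, so bounds on the variables are carried by the $f_j$. All arithmetic is exact.

A *tableau* is an equivalent form $x_B=Tx_N+d$ of $Ax=b$. For $j\in N$, the *elementary vector* $e^j$ has entry $1$ at $j$, entry $t_{ij}$ at each $i\in B$, and zeros elsewhere. These vectors form a basis of $\ker A$. A *pivot* on $t_{ij}\ne0$ makes $j$ enter $B$ and $i$ leave it.

Section 2 states the theorem and reduces it to the finiteness of the individual steps. Section 3 treats the steps that move within a piece, and Section 4 treats descent and degeneracy. Remarks (3.2.3) and (4.3) match our statement of the algorithm with that of [7] and record the two corrections.

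## 2. Framework and the Convergence Theorem

**Definition (2.1).** Let $x$ be feasible. The index $j$ is *imprisoned* if $x_j$ is a breakpoint of $f_j$, and *free* otherwise. The *cell* $Q(x)$ is the product of the points $\{x_j\}$ for imprisoned $j$ and the closed pieces containing $x_j$ for free $j$. We call $x$ *quasioptimal* if it minimizes $F$ over the feasible points of $Q(x)$.

There are finitely many cells. The definition in [7] lets the free coordinates range beyond the cell. It is equivalent to ours, since a local minimum of a convex function is global.

**Algorithm (2.2).**

*Step 0.* Find a feasible $x$ and a tableau, or stop with the conclusion that (PQP) is infeasible.

*Step 1.* Use Algorithm (3.2.1) to reach a quasioptimal point without increasing $F$. Stop if it finds that $F$ is unbounded below.

*Step 2.* Apply Algorithm (4.1), and stop if it declares $x$ optimal. Otherwise it returns $y\in\ker A$ with directional derivative $F'(x;y)<0$. Search the half-line $x+\epsilon y$, $\epsilon>0$, and either move to a point with smaller $F$ or stop on finding that $F\to-\infty$ along it. After performing this step once, or any finite number of times, go to Step 1.

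Since $F$ has finitely many pieces along a line, the one-piece and multi-piece searches of [7] both serve in Step 2. Allowing repetition covers the variant that was programmed there.

**Theorem (2.3).** *For every problem (PQP), and however its choices are made, Algorithm (2.2) stops after finitely many pivots and line searches. It ends with an optimal solution, with a feasible half-line along which $F\to-\infty$, or with the correct conclusion that no feasible point exists.*

**Proof.** Sections 3 and 4 show that each step is finite and that its conclusions are correct. Suppose Step 1 ends at $x$. Then $F(x)$ is the least value of $F$ on the feasible part of $Q(x)$. Step 2 either stops or lowers $F$, and $F$ never rises afterwards, so $Q(x)$ is never visited again. Hence Step 1 is completed at most once for each cell. (Q.E.D.)

## 3. Implementation

### 3.1 Initialization

Any finite method for linear programming performs Step 0. It can also be done by the algorithm itself, because Steps 1 and 2 need only a feasible start. Gaussian elimination either shows that $Ax=b$ is inconsistent or gives a tableau and a solution. From that solution, minimize $\sum_j \operatorname{dist}(x_j,\operatorname{dom} f_j)$ subject to $Ax=b$. This is a problem of the form (PQP) whose objective is finite everywhere and nonnegative, so Steps 1 and 2 end at a minimizer. The minimum is zero exactly when the original problem is feasible, and the minimizer is then a feasible point.

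### 3.2 Reaching a Quasioptimal Point

At a feasible $x$, give the index $j$

- *type* 0 if it is free and $f_j''(x_j)=0$,
- *type* 1 if it is free and $f_j''(x_j)>0$,
- *type* 2 if it is imprisoned.

Let $L$ be the affine set of solutions of $Az=b$ with $z_j=x_j$ for all imprisoned $j$. Let $q$ be the separable convex polynomial in the free coordinates that agrees with $F$ on $Q(x)$.

**Algorithm (3.2.1).**

*Step 1.* While some $t_{ij}\neq0$ has $i$ of higher type than $j$, pivot on such an entry.

*Step 2.* If no nonbasic index has type 0, go to Step 3. Otherwise take such an index $j$ and choose $y=\pm e^j$ with $F'(x;y)\le0$. If both signs qualify, choose one along which a free coordinate eventually reaches a breakpoint. Move along $y$ until a free coordinate first reaches a breakpoint, and go to Step 1. If none ever does, stop: $F\to-\infty$ along this half-line.

*Step 3.* Let $z$ minimize $q$ on $L$, and move along the segment from $x$ to $z$. If a free coordinate reaches a breakpoint on this closed segment, halt at the first such point and go to Step 1. Otherwise return $z$.

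**Proposition (3.2.2).** *Algorithm (3.2.1) is well defined and finite. It preserves feasibility, never increases $F$, and ends with a quasioptimal point or a feasible half-line along which $F\to-\infty$.*

**Proof.** Each pivot lowers the sum of the types of the basic indices, so Step 1 ends.

In Step 2 the vector $e^j$ is therefore supported on indices of type 0. Thus $F$ is affine along it within $Q(x)$, and some sign qualifies. The function $f_j$ has a breakpoint, since otherwise it would be affine on all of $R$. So when the slope is zero, the required sign exists. A move that never meets a breakpoint thus stays in $Q(x)$ and has constant negative slope.

In Step 3, any nonzero direction of $L$ lies in $\ker A$ and so has a nonzero nonbasic coordinate. That index is free, hence of type 1. Therefore $q$ is a strictly convex quadratic on $L$, and $z$ exists (it equals $x$ if $L$ is a point). Along the segment $q$ is nonincreasing, and it equals $F$ on the part travelled. If no breakpoint is met, then $Q(z)=Q(x)$. The feasible part of this cell lies in $L$, so $z$ is quasioptimal.

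Finally, every return to Step 1 imprisons an index and frees none, so there are at most $n$ returns. (Q.E.D.)

**Remark (3.2.3).** Steps 1 and 2 of Algorithm (3.2.4) in [7] carry out our Step 1 in a particular order. They first pivot on imprisoned rows against free columns, and then on rows of type 1 against columns of type 0. The later pivots leave the imprisoned rows unchanged, since the pivot column is zero there. Step 3 of [7] is our Step 2, and its Steps 4 and 5 form our Step 3.

The first correction concerns the instruction in [7] to repeat the linear move immediately. If that move has imprisoned a basic variable, the slope needed for the next move may be undefined. We therefore return to the pivoting step first.

## 4. Descent and Degeneracy

Fix a feasible $x$. Let $D_l=\partial f_l(x_l)$, the set of real numbers between the left and right derivatives $f_l^-$ and $f_l^+$ at $x_l$. This is a nonempty closed interval, possibly unbounded, and

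$$
F'(x;y)=\sum_{l=1}^n\ \sup_{w\in D_l} y_l w .
$$

The next algorithm seeks a vector of *prices* $v\perp\ker A$ with $v_l\in D_l$ for all $l$. It applies to every tableau, degenerate or not.

**Algorithm (4.1).**

*Step 0.* Choose any $v_i\in D_i$ for each $i\in B$.

*Step 1.* Put $v_j=-\sum_{i\in B}t_{ij}v_i$ for $j\in N$. If $v_l\in D_l$ for all $l$, stop: $x$ is optimal.

*Step 2.* Let $j$ be the least index with $v_j\notin D_j$. Put $y=e^j$ if $v_j$ lies above $D_j$, and $y=-e^j$ if it lies below. If $F'(x;y)<0$, return $y$.

*Step 3.* Define the *gaps*

$$
g_l=\sup_{w\in D_l}\,y_l(w-v_l),\qquad l=1,\dots,n,
$$

and choose any $i\in B$ such that

$$
g_i>0\qquad\text{and}\qquad g_j+\sum_{l\in B,\ l<i}g_l\le 0. \tag{R}
$$

Pivot on $t_{ij}$ and replace $v_j$ by the nearest point of $D_j$. Basic prices with index above $i$ are otherwise kept, while those with index below $i$ may be kept or moved within their intervals. (The new price $v_j$ is not moved again in this step.) Go to Step 1.

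One may also examine all the vectors $\pm e^j$ at each pass, as in [7], and return any descent vector found. This only stops the algorithm sooner.

**Proposition (4.2).** *Algorithm (4.1) is well defined. After finitely many pivots it either correctly declares $x$ optimal or returns $y\in\ker A$ with $F'(x;y)<0$.*

**Proof.** Basic prices always lie in their intervals. Step 1 makes $v$ orthogonal to every $e^j$, hence to $\ker A$. If the algorithm stops there, then every feasible $z$ satisfies $F(z)\ge F(x)+v\cdot(z-x)=F(x)$.

In Step 3 we have $g_j<0$, $g_l\ge0$ for $l\in B$, and $g_l=0$ for all other $l$. Moreover $\sum_l g_l=F'(x;y)-y\cdot v=F'(x;y)\ge0$. Start from $g_j$ and add the basic gaps in order of index. The first $i$ at which the total becomes nonnegative satisfies (R). Since $g_i>0$ forces $y_i\ne0$, the pivot is legitimate.

Suppose the algorithm never stops, and let $k$ be the largest index that enters and leaves infinitely often. Pass to a time after which no larger index enters or leaves. Let $u$ be the price vector of Step 1 in a pass at which $k$ enters. Let $v,y,g,j,B$ belong to the next pass at which $k$ leaves, so that $j<k$. All the leaving indices from the first of these passes until just before the second are below $k$. Hence the basic prices above $k$ have not changed, and $v_k$ is still the point of $D_k$ nearest to $u_k$. We bound $y_l(u_l-v_l)$ for each $l$.

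- For $l>k$ it is zero. Either $l$ has stayed basic and $u_l=v_l$, or it has stayed nonbasic and $y_l=0$.
- For $l<k$ it is at most $g_l$. Indeed $u_l\in D_l$, because $k$ was the least violated index when it entered.
- For $l=k$ it is negative. Since $g_k>0$, some $w\in D_k$ has $y_k(w-v_k)>0$, and the nearest point $v_k$ lies strictly between $u_k$ and $w$.

Both $u$ and $v$ are orthogonal to $y$. Using (R) with $i=k$, we obtain

$$
0=y\cdot(u-v)<\sum_{l<k}g_l=g_j+\sum_{l\in B,\ l<k}g_l\le0,
$$

a contradiction. (Q.E.D.)

This completes the proof of Theorem (2.3).

**Remark (4.3).** Algorithm (4.4) of [7] has the same entering rule and assigns the same new price to $j$. Its leaving test needs the second correction, because no index can pass it as printed. In its case $(*)$, the tested quantity is at least a number just assumed to be positive, yet it is required to be nonpositive. Case $(**)$ has the mirror defect.

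When $v_j$ lies above $D_j$, the corrected rule takes the least $i\in B$ with

$$
f_j^+ +\sum_{l\in B,\ l\le i}\max\{t_{lj}f_l^-,\,t_{lj}f_l^+\}+\sum_{l\in B,\ l>i}t_{lj}v_l\ \ge\ 0,
$$

where $0\cdot\infty=0$. When $v_j$ lies below $D_j$, replace $f_j^+$ by $f_j^-$ in the first term, $\max$ by $\min$, and $\ge$ by $\le$. In both cases this selects the first $i$ at which $g_j+\sum_{l\in B,\,l\le i}g_l\ge0$, so it satisfies (R). Bland's choice, the least $i\in B$ with $g_i>0$, satisfies (R) as well.

## 5. Conclusions

Finite convergence of the corrected simplex-active-set algorithm rests on three facts. Within a cell, every interrupted move imprisons another index. A cell on which $F$ has been minimized is never revisited once $F$ decreases. In the search for a descent vector, an index that enters the basis cannot leave before a larger index has been exchanged.

The proof covers every pivot order in Algorithm (3.2.1), every leaving rule satisfying (R), and every line search that strictly lowers the objective. It gives no polynomial bound on the number of steps. The estimate in [7] for the quality of a piecewise linear starting point plays no part in convergence and is not treated here.
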